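\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Exact Existence Region of the Robust Shrinkage Kronecker Estimator with Any Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the robust shrinkage Kronecker estimator (RSKE) of a covariance matrix exists. Xie \emph{et al.} introduced the estimator for two Kronecker factors and gave a sufficient condition for its existence. We give a necessary and sufficient condition for arbitrary nonzero samples and any number of factors, and show that the cyclic fixed-point solver converges linearly whenever it holds. The main result evaluates this condition for generic samples, in all dimensions and at all sample sizes. Either all positive shrinkage factors $\rho_j$ are admissible, or the admissible ones are described by a single inequality $\sum_j a_j\rho_j/(1-\rho_j)>1$. When the inequality fails, the estimator exists for no data set. The coefficients $a_j$ come from an elementary recursion on the dimensions and have a closed form for two factors. As a by-product, we obtain the weighted $G$-stable rank of a generic complex tensor of any format.
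\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} radar detectors need an estimate of the clutter covariance matrix (CM), and often have only a few heavy-tailed training samples from which to form it. Tyler's estimator \cite{Tyler} handles the heavy tails, a Kronecker model reduces the number of unknowns, and shrinkage improves the conditioning. Xie \emph{et al.} \cite{Xie} combined the three in the robust shrinkage Kronecker estimator (RSKE), with one shrinkage factor for the space-time CM and one for the polarization CM. The RSKE is defined by coupled fixed-point equations, which need not have a solution.

For an unstructured CM the existence problem is solved \cite{Pascal,Sun,Ollila}. With $L$ samples in general position in dimension $N$, a shrinkage factor $\rho\in(0,1)$ is admissible exactly when $\rho>1-L/N$. See \cite{Yi} for recent work on regularized M-estimators of scatter.

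For a Kronecker-structured CM, most existence results concern estimators without shrinkage. The cost function is geodesically convex \cite{Wiesel}, and sample size conditions for the Gaussian and robust estimators were given in \cite{ST}. Following \cite{DKH,AKRS}, the exact Gaussian thresholds were found by Derksen and Makam \cite{DM} for two factors, and by Derksen, Makam and Walter \cite{DMW} for any number of factors. The latter work, like that of Bryan, Reichstein and Van Raamsdonk \cite{BRV}, uses castling transforms \cite{SK}. These results identify the dimensions in which the likelihood is unbounded. They do not say how much shrinkage restores a solution, or how it may be divided among the factors.

With shrinkage, the only existence condition for the RSKE that we know of is \cite[Proposition 1]{Xie}. For factors of sizes $N_1,N_2\ge2$, applying its two inequalities to one-dimensional subspaces shows that it can hold only if
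\begin{equation}\label{old}
\frac{1}{N_1(1-\rho_1)}+\frac{1}{N_2(1-\rho_2)}>1 .
\end{equation}
Thus it requires $\rho_j>1-2/N_j$ for some $j$, however many samples are available.

\subsection{Contributions}
We treat $K$ Kronecker factors. The setting of \cite{Xie} is $K=2$, and $K=3$ allows separate spatial, temporal and polarization factors.
\begin{enumerate}
\item We give a necessary and sufficient existence condition for each data set, and prove uniqueness when the shrinkage factors are positive (Proposition~\ref{P1}). The argument adapts the Kempf--Ness method \cite{KN}.
\item We show that the cyclic solver converges if and only if the RSKE exists, and that the convergence is then linear (Proposition~\ref{P2}).
\item Our main result (Proposition~\ref{P3}) gives the exact set of admissible positive shrinkage factors for generic data, for all $K$, all dimensions and all $L$. The new step in the proof carries a whole family of nonuniform partial traces through the castling transforms (Lemma~\ref{main}).
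\end{enumerate}

\subsection{Organization}
Section II defines the estimator and treats existence and convergence for a given data set. Section III determines the admissible shrinkage factors. Section IV works out examples, and Section V concludes. The propositions are proved in the appendices.

\section{Robust Shrinkage Kronecker Estimator (RSKE)}

\subsection{Signal Model}
Let $y_1,\dots,y_L$ be nonzero vectors in $\C^{N_1}\otimes\cdots\otimes\C^{N_K}$, and let $N=N_1\cdots N_K$. In the radar application they are elliptically distributed with scatter matrix $R_1\otimes\cdots\otimes R_K$, but no distribution is assumed here. A property holds for \emph{generic} data if it holds outside a proper algebraic subset of $\C^{LN}$. It then holds almost surely whenever the samples have a joint density.

For a tuple $X=(X_1,\dots,X_K)$ of $N_j\times N_j$ matrices, write
\[
X^{\otimes}=X_1\otimes\cdots\otimes X_K,\qquad
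X^{\oplus}=\sum_j I\otimes\cdots\otimes X_j\otimes\cdots\otimes I .
\]
Products and functions of tuples are taken componentwise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For an operator $S$ on a tensor product, $\T_j(S)$ is its partial trace over all factors except the $j$th. Thus $\Tr(SX^\oplus)=\sum_j\Tr(\T_j(S)X_j)$.

\subsection{Penalized Likelihood}
Let $\rho_j\in[0,1)$ be the shrinkage factors and put
\[
\gamma_j=\frac{\rho_j}{1-\rho_j}.
\]
In terms of $P_j=R_j^{-1}\succ0$, the penalized negative log-likelihood divided by $N$ is
\begin{equation}\label{cost}
f(P)=\frac1L\sum_{l=1}^L\log y_l^{H}P^{\otimes}y_l
+\sum_{j=1}^K\frac{\gamma_j\Tr P_j-(1+\gamma_j)\log\det P_j}{N_j}.
\end{equation}
Define the whitened samples and their partial traces by
\begin{equation}\label{white}
z_l=\frac{(P^{\otimes})^{1/2}y_l}{\|(P^{\otimes})^{1/2}y_l\|},\qquad
M_j(P)=\T_j\Big(\frac1L\sum_{l=1}^L z_lz_l^H\Big).
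\end{equation}
Each $M_j(P)$ is positive semidefinite with unit trace. The stationarity equations of \eqref{cost} are
\begin{equation}\label{fix}
R_j=(1-\rho_j)N_j\,R_j^{1/2}M_j(R^{-1})R_j^{1/2}+\rho_jI,\qquad j=1,\dots,K .
\end{equation}
We say that the RSKE \emph{exists} if \eqref{fix} has a positive-definite solution. For $K=2$, $N_1=N_{st}$ and $N_2=N_p$, these are the cost function and the equations of \cite{Xie}, up to a transposition of $R_1$ that depends on how the samples are reshaped.

\subsection{Existence of RSKE}
For a Hermitian tuple $X$, let $c_l(X)$ be the smallest eigenvalue of $X^\oplus$ whose eigenspace is not orthogonal to $y_l$.

\begin{theorem}\label{P1}
Let $\rho\in[0,1)^K$.
\begin{enumerate}
\item[(1)] The RSKE exists if and only if some positive-definite tuple $P$ satisfies, for every $j$,
\begin{equation}\label{primal}
N_jM_j(P)\prec(1+\gamma_j)I\ \text{ if }\rho_j>0,\qquad
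N_jM_j(P)=I\ \text{ if }\rho_j=0 .
\end{equation}
Every solution gives a global minimum of $f$, and all solutions have the same $R_j$ whenever $\rho_j>0$.
\item[(2)] If all $\rho_j>0$, the RSKE exists if and only if
\begin{equation}\label{dual}
\frac1L\sum_{l=1}^Lc_l(X)<\sum_{j=1}^K\frac{\Tr X_j}{N_j(1-\rho_j)}
\end{equation}
for every nonzero tuple $X$ of positive semidefinite matrices.
\end{enumerate}
\end{theorem}

\textit{Proof}: See Appendix~\ref{AppA}.

\begin{remark}
For $K=1$ and $X$ the projector onto a subspace $\mathcal S$, \eqref{dual} says that $\mathcal S$ contains a fraction less than $\dim\mathcal S/(N(1-\rho))$ of the samples. This is the condition of \cite{Sun,Ollila}. For $L=1$, the equivalence of \eqref{primal} and \eqref{dual} is a form of Derksen's duality for the $G$-stable rank \cite[Theorem 5.2]{Derksen}.
\end{remark}

\subsection{Iterative Solver and Its Convergence}
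One \emph{sweep} of the cyclic solver replaces $R_j$ by the right-hand side of \eqref{fix} for $j=1,\dots,K$ in turn, always using the latest values of the other factors. Let $R^{(\nu)}$ be the result of $\nu$ sweeps.

\begin{theorem}\label{P2}
Let $\rho\in[0,1)^K$ and let $R^{(0)}$ be positive definite. If the RSKE exists, all sweeps are well defined, and there are a solution $R^{(\infty)}$ and constants $C<\infty$, $\theta<1$ with $\|R^{(\nu)}-R^{(\infty)}\|\le C\theta^\nu$. Otherwise the sweeps do not converge to a positive-definite tuple.
\end{theorem}

\textit{Proof}: See Appendix~\ref{AppB}.

\begin{remark}
The constants depend on the data, on $\rho$ and on $R^{(0)}$. The cyclic order is the one analyzed by majorization-minimization in \cite[Appendix B]{Xie}, and we use the same surrogate function. We make no claim about updating all factors simultaneously.
\end{remark}

\section{Admissible Shrinkage Factors}

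\subsection{Any Number of Factors}
Fix $L$ and call $(N_1,\dots,N_K)$ the \emph{format}. Let $N_i$ be a largest entry and put $D=LN/N_i$. We classify formats recursively, and attach numbers $a_j,b_j$ to those of one class.
\begin{itemize}
\item If $N_i=D$ or $N_i\le D/2$, the format is \emph{regular}.
\item If $N_i>D$, the format is \emph{deficient}, with
\begin{equation}\label{base}
(a_i,b_i)=\Big(\frac{D}{N_i-D},\,1\Big),\qquad (a_j,b_j)=(0,0)\quad(j\ne i).
\end{equation}
\item If $D/2<N_i<D$, the format has the same class as the one obtained by replacing $N_i$ with $N_i'=D-N_i$. If that format is deficient, with numbers $a_j',b_j'$, then
\begin{equation}\label{rec}
(a_j,b_j)=\frac{N_i}{N_i'}\,(b_j',a_j')\quad(j\ne i),\qquad
a_i=\sum_{j\ne i}b_j-1,\qquad b_i=\sum_{j\ne i}a_j+1 .
\end{equation}
\end{itemize}
The recursion stops because $1\le N_i'<N_i$. Ties cause no ambiguity: if the largest entry is repeated, then $N_i$ divides $D$ and the format is regular.

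The reduction of the format is the castling procedure of \cite{BRV,DMW}. By \cite{DMW}, the deficient formats are those in which the Gaussian likelihood is always unbounded. What we add are the numbers in \eqref{base} and \eqref{rec}, which measure the shrinkage required.

\begin{theorem}\label{P3}
Let $K$, $L$ and $N_1,\dots,N_K$ be positive integers.
\begin{enumerate}
\item[(1)] If the format is regular, then for generic data the RSKE exists for all $\rho\in(0,1)^K$.
\item[(2)] If the format is deficient, then for generic data the RSKE exists for all $\rho\in[0,1)^K$ such that
\begin{equation}\label{region}
\sum_{j=1}^Ka_j\,\frac{\rho_j}{1-\rho_j}>1 .
\end{equation}
If \eqref{region} fails, the RSKE exists for no data set.
\end{enumerate}
The exceptional set of data does not depend on $\rho$, and the solution is unique when all $\rho_j>0$.
\end{theorem}

\textit{Proof}: See Appendix~\ref{AppC}.

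\begin{remark}
The proof shows that $a_j>0$ if $j$ is the index of the largest entry at some stage of the recursion, and that $a_j=0$ otherwise. Shrinking any one factor with $a_j>0$ by $\rho_j>1/(1+a_j)$ is enough, even if the others are not shrunk. Shrinking a factor with $a_j=0$ never helps.
\end{remark}

\subsection{Two Factors}
For the estimator of \cite{Xie} the recursion can be solved. Let $u_0=0$, $u_1=1$ and $u_{k+1}=Lu_k-u_{k-1}$.

\begin{corollary}\label{C1}
Let $K=2$, $N_1\ge N_2$ and $\rho_1,\rho_2\in(0,1)$, and let the data be generic. If $L\ge N_1/N_2+N_2/N_1$, the RSKE exists. Otherwise, let $k\ge1$ be the least integer with $N_1u_k\ge N_2u_{k+1}$, and put
\[
m=N_1u_k-N_2u_{k+1}\ge0,\qquad n=N_2u_k-N_1u_{k-1}>0 .
\]
Then the RSKE exists if and only if $m=0$ or
\begin{equation}\label{two}
\frac{N_2u_{k+1}}{m}\,\frac{\rho_1}{1-\rho_1}+\frac{N_1u_{k-1}}{n}\,\frac{\rho_2}{1-\rho_2}>1 .
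\end{equation}
\end{corollary}

\textit{Proof}: The reduction preserves $N_1^2+N_2^2-LN_1N_2$. At a terminal format this number is nonpositive if $N_i\le D/2$, and positive if $N_i\ge D$. This proves the first claim.

In the remaining case the reduction ends, after some number $k-1$ of steps, at a pair $(m+Ln,n)$ with $m\ge0$ and $n\ge1$. The format is regular exactly when $m=0$. Reversing the steps gives \eqref{pq} of Appendix~\ref{AppC} with $\Lambda=L$ and $(p,q)=(N_1,N_2)$, so \eqref{mn} gives the stated values of $m$ and $n$. If $k\ge2$, then $L\ge2$, the ratios $u_{j+1}/u_j$ decrease, and $n>0$ says that $N_1/N_2<u_k/u_{k-1}$. Hence $k$ is the stated least integer. For $m>0$ the coefficients are given by \eqref{ab}. \hfill$\square$

\begin{remark}
If $N_1>LN_2$, then $k=1$ and \eqref{two} reads $\rho_1>1-LN_2/N_1$. For $N_2=1$ this is the unstructured threshold. If $k\ge2$ and $m>0$, then $N_2>mu_{k-1}$, so the first coefficient in \eqref{two} exceeds $u_{k-1}u_{k+1}=u_k^2-1\ge L^2-1$. Hence $\rho_1\ge L^{-2}$ suffices whenever $N_1\le LN_2$, in contrast with \eqref{old}.
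\end{remark}

\subsection{The Generic $G$-Stable Rank}
Let $L=1$ and $\alpha\in(0,\infty)^K$. By \cite[Theorem 5.2]{Derksen}, the $G$-stable $\alpha$-rank of the complex tensor $y=y_1$ is
\[
\mathrm{rk}^G_\alpha(y)=\sup_P\min_j\frac{\alpha_j}{\lambda_{\max}(M_j(P))}.
\]
An algorithm that approximates the $G$-stable rank of a given tensor appears in \cite{DSW}. Proposition~\ref{P3} gives its generic value exactly.

\begin{corollary}
A generic tensor of deficient format has
\[
\mathrm{rk}^G_\alpha(y)=\min\Big\{\min_j\alpha_jN_j,\ \frac{\sum_ja_j\alpha_jN_j}{1+\sum_ja_j}\Big\}.
\]
For a regular format the second term is omitted.
\end{corollary}

\textit{Proof}: The rank exceeds $\tau>0$ if and only if some $P$ has $M_j(P)\prec(\alpha_j/\tau)I$ for all $j$. Taking traces, this forces $\tau<\min_j\alpha_jN_j$. For such $\tau$ it is \eqref{primal} with $1+\gamma_j=\alpha_jN_j/\tau$. Now apply Propositions~\ref{P1} and~\ref{P3}. \hfill$\square$

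\section{Numerical Examples}
Table~\ref{tab} lists exact regions obtained from Proposition~\ref{P3}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Admissible positive shrinkage factors for generic data}\label{tab}
\centering
\begin{tabular}{|c|c||c|}
\hline
Format & $L$ & The RSKE exists if and only if\\ \hline
$(8,3)$ & $1$ & $\rho_1>5/8$\\
$(8,3)$ & $2$ & $\rho_1>1/4$\\
$(8,3)$ & $\ge3$ & no restriction\\
$(7,4)$ & $2$ & $6\gamma_1+7\gamma_2>1$\\
$(11,4)$ & $3$ & $32\gamma_1+11\gamma_2>1$\\
$(29,5,3)$ & $2$ & $405\gamma_1+174\gamma_2+290\gamma_3>1$\\ \hline
\end{tabular}
\end{table}

The format $(8,3)$ is used in the experiments of \cite{Xie}. The four data-driven pairs reported in \cite[Table II]{Xie} for $L=12$ have $0<\rho_1<0.06$ and $0<\rho_2<0.36$. They violate \eqref{old}, so the earlier condition covers none of them. Corollary~\ref{C1} covers all four.

In the last three rows every $M_j(P)$ is generically nonsingular, so counting ranks does not reveal the obstruction. The last row comes from the reduction $(29,5,3)\to(1,5,3)\to(1,1,3)$. The terminal format has $a=(0,0,2)$ and $b=(0,0,1)$. The middle one has $a=(0,9,5)$ and $b=(0,6,10)$. One more application of \eqref{rec} gives $a=(405,174,290)$.

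\section{Conclusions}
We have characterized the existence of the RSKE for every data set, and shown that existence alone gives linear convergence of the cyclic solver. For generic data, the positive shrinkage factors are subject to at most one constraint, which is linear in the $\rho_j/(1-\rho_j)$ and depends only on the dimensions and the sample size. It can therefore be imposed on any tuning rule before the data are seen.

\appendices

\section{Proof of Proposition \ref{P1}}\label{AppA}
Fix $P$, let $z_l$ and $M_j$ be as in \eqref{white}, and put $F(Q)=f(P^{1/2}QP^{1/2})-f(P)$. For a Hermitian tuple $X$,
\begin{equation}\label{FX}
F(e^X)=\frac1L\sum_l\log z_l^He^{X^\oplus}z_l
+\sum_j\frac{\gamma_j\Tr\big(P_j(e^{X_j}-I)\big)-(1+\gamma_j)\Tr X_j}{N_j}.
\end{equation}
The gradient with respect to $X_j$ at $X=0$ is
\begin{equation}\label{grad}
\frac{1+\gamma_j}{N_j}(H_j-I),\qquad H_j=(1-\rho_j)N_jM_j+\rho_jP_j .
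\end{equation}
The right-hand side of \eqref{fix} is $R_j^{1/2}H_jR_j^{1/2}$, so the solutions are the stationary points of $f$. At a solution $N_jM_j=(1+\gamma_j)I-\gamma_jP_j$. This proves that \eqref{primal} is necessary.

Let $\mathcal N$ be the real vector space of Hermitian tuples $X$ such that $X_j=0$ whenever $\rho_j>0$ and each $z_l$ is an eigenvector of $X^\oplus$. The function $t\mapsto\log z_l^He^{tX^\oplus}z_l$ is a cumulant generating function. It is linear if $z_l$ is an eigenvector of $X^\oplus$, and has positive second derivative everywhere otherwise. Also, $\Tr(P_je^{tX_j})$ has positive second derivative if $X_j\neq0$. Hence $t\mapsto F(e^{tX})$ is convex, and
\begin{equation}\label{strict}
\frac{d^2}{dt^2}F(e^{tX})>0\quad\text{for all }t\text{ if }X\notin\mathcal N .
\end{equation}
So a stationary $P$ is a global minimizer, and any other minimizer is $P^{1/2}e^XP^{1/2}$ with $X\in\mathcal N$. This proves the last sentence of (1).

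We use the following fact twice. Suppose that a continuous function $\phi$ on a Euclidean space is convex along each ray from $0$ and tends to $+\infty$ along it. Then its sublevel sets are compact. Indeed, if $\phi(X_\nu)\le C$, $\|X_\nu\|\to\infty$ and $X_\nu/\|X_\nu\|\to X$, then convexity and continuity give $\phi(tX)\le\max\{C,\phi(0)\}$ for all $t>0$, a contradiction.

Now suppose that $P$ satisfies \eqref{primal}.

\emph{Step 1: $X\mapsto F(e^X)$ has compact sublevel sets on $\mathcal N^\perp$.} Put $B_j=(1+\gamma_j)I/N_j-M_j$. This matrix is positive definite if $\rho_j>0$ and zero otherwise. Jensen's inequality in \eqref{FX} gives
\[
F(e^{tX})\ge\sum_{j:\rho_j>0}\Big[\frac{\gamma_j}{N_j}\Tr\big(P_j(e^{tX_j}-I)\big)-t\Tr(B_jX_j)\Big].
\]
A bracket vanishes if $X_j=0$. Otherwise it tends to $+\infty$ with $t$: exponentially if $X_j$ has a positive eigenvalue, and linearly if $X_j\preceq0$. If $X\notin\mathcal N$ and $X_j=0$ for all $j$ with $\rho_j>0$, then $F(e^{tX})$ has zero derivative at $0$ by \eqref{grad}, and tends to $+\infty$ by \eqref{strict}. So the fact above applies on $\mathcal N^\perp$.

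\emph{Step 2: Reduction to $\mathcal N^\perp$.} Let $\Gamma$ be the group generated by the maps $Q\mapsto e^{S/2}Qe^{S/2}$ with $S\in\mathcal N$. If $S^\oplus z_l=\lambda_lz_l$, then
\[
\frac1L\sum_l\lambda_l=\sum_j\Tr(M_jS_j)=\sum_j\frac{\Tr S_j}{N_j}.
\]
The changes in the data term and in the log-determinants therefore cancel, and $F$ is $\Gamma$-invariant. Given $Q$, choose a point $e^X$ in the closure of its $\Gamma$-orbit, taken among positive-definite tuples, with $\|X\|$ minimal. For $S\in\mathcal N$,
\[
0=\frac{d}{dt}\Big|_{t=0}\big\|\log(e^{tS/2}e^Xe^{tS/2})\big\|^2=2\sum_j\Tr(S_jX_j).
\]
Thus the closure of every $\Gamma$-orbit meets $\exp(\mathcal N^\perp)$. By Step 1, $F$ attains its infimum, which proves (1).

For (2), let all $\rho_j>0$, so that $\mathcal N=\{0\}$. By Step 1, the RSKE exists if and only if $f$ has compact sublevel sets. By the fact above, this holds if and only if $f(e^{-tX})\to+\infty$ for every Hermitian tuple $X\ne0$. If some $X_j$ has a negative eigenvalue, the penalty grows exponentially and this is automatic. If all $X_j\succeq0$, then
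\[
f(e^{-tX})=t\Big[\sum_j\frac{(1+\gamma_j)\Tr X_j}{N_j}-\frac1L\sum_lc_l(X)\Big]+O(1),
\]
which tends to $+\infty$ exactly when \eqref{dual} holds. \hfill$\square$

\section{Proof of Proposition \ref{P2}}\label{AppB}
Each factor is updated once per sweep, so a positive-definite limit of the sweeps solves \eqref{fix} by continuity. Conversely, suppose that a solution exists. The rank of $M_j(P)$ does not depend on $P$, and it is full when $\rho_j=0$ by \eqref{primal}. So $H_j\succ0$ at every $P$, and the sweep is a well-defined smooth map.

At the current point $P$, the $j$th update is $P_j^+=P_j^{1/2}H_j^{-1}P_j^{1/2}$. It is the unique minimizer of
\begin{equation}\label{sur}
\frac1L\sum_l\frac{y_l^H\widetilde P^{\otimes}y_l}{y_l^HP^{\otimes}y_l}
+\frac{\gamma_j\Tr\widetilde P_j-(1+\gamma_j)\log\det\widetilde P_j}{N_j}
\end{equation}
over the tuples $\widetilde P$ that differ from $P$ only in position $j$. Using $\log x\le x-1$ in \eqref{FX}, with $X_j=-\log H_j$, gives
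\begin{equation}\label{dec}
f(P)-f(P^+)\ge\frac{1+\gamma_j}{N_j}\Tr(H_j-I-\log H_j).
\end{equation}

Now take $F$, $\mathcal N$ and $\Gamma$ from Appendix~\ref{AppA}, based at a solution, so that $F\ge0$. Let $\Phi$ be the sweep in the coordinates $Q$. A map in $\Gamma$, applied to both arguments of \eqref{sur}, changes it by a constant. Hence $\Phi$ commutes with $\Gamma$. The metric $d(Q,Q')=\|\log(Q^{-1/2}Q'Q^{-1/2})\|$ is complete and invariant under congruences. Put $\delta(Q)=d(Q,\Phi Q)$. We claim that there are $c_1,c_2>0$ with
\begin{equation}\label{PL}
F(Q)-F(\Phi Q)\ge c_1\delta(Q)^2,\qquad \delta(Q)^2\ge c_2F(Q)
\qquad\text{whenever }F(Q)\le F(Q^{(0)}).
\end{equation}
All terms are continuous and $\Gamma$-invariant. By Steps 1 and 2, it suffices to prove \eqref{PL} on the compact set of points $Q=e^X$ with $X\in\mathcal N^\perp$ and $F(Q)\le F(Q^{(0)})$.

For such $Q$, the intermediate points of the sweep and the matrices $H_j$ used in it range over compact sets of positive-definite matrices. So $\Tr(H_j-I-\log H_j)$, $\|H_j-I\|^2$ and $\|\log H_j\|^2$ are comparable up to constants. Since $\delta(Q)^2=\sum_j\|\log H_j\|^2$, the first inequality follows from \eqref{dec}.

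By \eqref{grad}, the $j$th partial gradient of $F$ is $O(\delta(Q))$ at the point where factor $j$ is updated. That point is within distance $\delta(Q)$ of $Q$, so smoothness gives $\|\nabla F(Q)\|=O(\delta(Q))$. Let $\phi(t)=F(e^{tX})$. Then $\phi(0)=\phi'(0)=0$, and \eqref{strict} and compactness give $\phi''\ge2c\|X\|^2$ on $[0,1]$ with a uniform $c>0$. Therefore
\[
c\|X\|^2\le F(Q)\le\phi'(1)\le C\,\delta(Q)\|X\|,
\]
which gives the second inequality.

By \eqref{PL}, $F(\Phi Q)\le(1-c_1c_2)F(Q)$ and $\delta(Q)^2\le F(Q)/c_1$. So the step lengths decay geometrically, and the iterates converge at a geometric rate to a point where $F=0$. On compact sets $d$ is comparable to the Frobenius distance between the corresponding tuples $R$. \hfill$\square$

\section{Proof of Proposition \ref{P3}}\label{AppC}
Put $N_0=L$, and regard a data set as a tensor $Y=\sum_le_l\otimes y_l$ in $\C^{N_0}\otimes\cdots\otimes\C^{N_K}$. The groups $G=\prod_{j\ge1}\mathrm{GL}(N_j)$ and $U=\prod_{j\ge1}\mathrm U(N_j)$ act on the factors $j\ge1$, and so does $X^\oplus$. We set $X_0=0$.

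We use two standard facts. The image of an algebraic variety under a polynomial map is constructible (Chevalley), and a constructible set has the same Euclidean and Zariski closures. In particular a dense $G$-orbit contains all generic data, and there is at most one such orbit. Uniqueness of the RSKE was proved in Proposition~\ref{P1}, so only existence is at issue.

\subsection{Two Known Lemmas}
For a real diagonal tuple $X$ and $c\in\mathbb R^L$, let $\mathcal V(X,c)$ be the coordinate subspace of those $Y$ in which each $y_l$ is a sum of eigenvectors of $X^\oplus$ with eigenvalues at least $c_l$.

\begin{lemma}[cf.\ {\cite[Lemma 2.10]{Derksen}}]\label{closed}
$G\mathcal V(X,c)=U\mathcal V(X,c)$, and this set is algebraic.
\end{lemma}

\textit{Proof}: Order the coordinates so that each $X_j$ has nonincreasing diagonal. Then upper triangular matrices preserve $\mathcal V(X,c)$, and the QR decomposition gives the equality. The left side is constructible, and the right side is closed because $U$ is compact. \hfill$\square$

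Fix $i\ge1$ and let $W=\bigotimes_{j\ne i}\C^{N_j}$, including $j=0$. Write $Y=\sum_{\mu=1}^{N_i}w_\mu\otimes e_\mu$ with $w_\mu\in W$, and let $E(Y)$ be the span of the $w_\mu$. If $Y$ has a dense orbit and $N_i\le\dim W$, then the $w_\mu$ are independent, that is, $\T_i(YY^H)\succ0$.

\begin{lemma}[castling \cite{SK}]\label{castle}
Let $0<N_i<\dim W$, and let $Y'$ have the format obtained by replacing $N_i$ with $\dim W-N_i$. If $Y'$ has a dense orbit and $E(Y)=E(Y')^\perp$, then $Y$ has a dense orbit.
\end{lemma}

\textit{Proof}: On tensors with independent $w_\mu$, the map $E$ is continuous and open onto a Grassmannian, and its fibers are the $\mathrm{GL}(N_i)$-orbits. So such a tensor has a dense orbit if and only if its subspace has a dense orbit under the other factors of $G$. Orthogonal complementation is a homeomorphism of Grassmannians, and $(gE)^\perp=(g^H)^{-1}E^\perp$. \hfill$\square$

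\subsection{Regular Formats}
By \cite[Theorem 1.5]{DMW}, in a regular format a generic $Y$ is nonzero and has a closed orbit under $\prod_{j\ge1}\mathrm{SL}(N_j)$. Take a point of least norm in such an orbit, and write it as an $N\times L$ matrix $A$. Differentiating the norm shows that $\T_j(AA^H)$ is scalar for every $j\ge1$.

Multiplying $A$ on the right by a unitary matrix does not change $AA^H$. By diagonalizing $A^HA$ and then applying the unitary DFT matrix, we can make all column norms equal. After scaling, this gives unit vectors $w_1,\dots,w_L$ with
\begin{equation}\label{bal}
\frac1L\sum_lw_l^HX^\oplus w_l=\sum_j\frac{\Tr X_j}{N_j}\qquad\text{for all Hermitian tuples }X .
\end{equation}

Suppose that the RSKE of $Y$ fails to exist for some $\rho\in(0,1)^K$. By \eqref{dual}, $Y\in U\mathcal V(X,c)$ for some diagonal $X$ and some $c$ with $\frac1L\sum_lc_l>\sum_j\Tr X_j/N_j$. There are finitely many such sets, since there are finitely many coordinate subspaces. Each is algebraic by Lemma~\ref{closed}, and by \eqref{bal} none contains $(w_l)$. Their union is a proper algebraic subset, which proves (1).

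\subsection{Partial Traces in the Dense Orbit}
Let the format be deficient. Number the formats in its reduction by levels $0,\dots,r$, where level $0$ is terminal and level $r$ is the given one. Let $i_\nu$ be the index of the largest entry at level $\nu$, and put $J=\{i_0,\dots,i_r\}$. Consecutive indices differ, because a newly reduced entry is less than $D/2$.

For a real diagonal $X_j$, let $\Omega_j^+$ and $\Omega_j^-$ be the projectors onto its top and bottom eigenspaces, each divided by its rank. Put $\Delta_j^\pm=\Omega_j^\pm-I/N_j$. Note that $\Delta_j^\pm=0$ if $X_j=0$.

\begin{lemma}\label{main}
Let $r\ge1$. Then $a_j,b_j>1$ for $j\in J$, and $a_j=b_j=0$ for $j\notin J$. There are real diagonal traceless matrices $X_j$, with smallest eigenvalue $-a_j$ and largest eigenvalue $b_j$, that have the following property. For all $s_j,t_j\ge0$ that vanish outside $J$ and satisfy
\begin{equation}\label{budget}
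\sum_{j\in J}(s_jb_j+t_ja_j)=1,
\end{equation}
there is a unit tensor $Z$ with a dense orbit such that
\begin{equation}\label{target}
X^\oplus Z=Z,\qquad \T_j(ZZ^H)=\frac{I}{N_j}+s_j\Delta_j^+-t_j\Delta_j^-\quad(0\le j\le K).
\end{equation}
\end{lemma}

Only $s=0$ is needed for the proposition. Both parameters are needed for the induction, because castling exchanges the top and bottom eigenspaces.

\textit{Proof}: The vanishing of $a_j,b_j$ outside $J$ is immediate from \eqref{base} and \eqref{rec}. We treat $|J|=2$ directly, which includes $r=1$, and then use induction on $r$.

\emph{Case 1: $|J|=2$.} Merge the factors outside $J$, including factor $0$, into one space $\C^\Lambda$. At level $0$ the two entries in $J$ are $m+\Lambda n$ and $n$, with $m,n\ge1$. At level $1$ the entry $\Lambda(m+\Lambda n)-n$ is the largest, so $\Lambda\ge2$. Define $u_0=0$, $u_1=1$ and $u_{k+1}=\Lambda u_k-u_{k-1}$. This sequence increases, and $u_k^2-u_{k-1}u_{k+1}=1$. The indices $i_\nu$ alternate, so the larger and smaller entries at level $k-1$ are
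\begin{equation}\label{pq}
p=mu_k+nu_{k+1},\qquad q=mu_{k-1}+nu_k .
\end{equation}
Consequently
\begin{equation}\label{mn}
pu_k-qu_{k+1}=m,\qquad qu_k-pu_{k-1}=n .
\end{equation}

We first recover Kac's decomposition of a generic tuple of matrices \cite{Kac} (see also \cite{DM}), in a normalized form. Call a tensor \emph{balanced} if it is nonzero and all its one-factor partial traces are scalar. Define $T_k\in\C^\Lambda\otimes\C^{u_{k+1}}\otimes\C^{u_k}$ recursively, starting from the empty tensor $T_0$. The slices of $T_k$ along its last factor span a subspace of $\C^\Lambda\otimes\C^{u_{k+1}}$. Let $w_\mu$ be an orthonormal basis of its orthogonal complement, and let $T_{k+1}$ be $\sum_\mu w_\mu\otimes e_\mu$ with the last two factors exchanged.

The tensor $T_1$ is balanced. If $T_k$ is balanced, its $u_k$ slices are orthogonal and of equal norm. So the projector $\Pi$ onto their span has scalar partial traces, and so does $I-\Pi$, which has rank $u_{k+2}$. Hence $T_{k+1}$ is balanced.

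Take direct sums in the last two factors. The tensor $T_0^{\oplus m}\oplus T_1^{\oplus n}$ flattens to a $\Lambda n\times(m+\Lambda n)$ matrix of full rank, so it has a dense orbit. Complementation respects direct sums. By Lemma~\ref{castle}, $T_{k-1}^{\oplus m}\oplus T_k^{\oplus n}$ has a dense orbit at level $k-1$.

Now let $k=r+1\ge2$, and let $A$ and $B$ be $T_{k-1}^{\oplus m}$ and $T_k^{\oplus n}$ scaled to unit norm. Label the two factors in $J$ by $p$ and $q$. Let $\Pi_p$ project $\C^p$ onto the coordinates used by $B$, and let $\Pi_q$ project $\C^q$ onto those used by $A$. Put
\[
\pi_p=\frac{nu_{k+1}}p,\qquad \pi_q=\frac{mu_{k-1}}q,\qquad
\epsilon=1-\pi_p-\pi_q=\frac{mn}{pq},\qquad X_j=\frac{\Pi_j-\pi_jI}{\epsilon}\quad(j=p,q),
\]
and let the other $X_j$ be zero. These matrices are traceless, and $X^\oplus$ fixes both $A$ and $B$. Their extreme eigenvalues are $-a_j$ and $b_j$, where
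\begin{equation}\label{ab}
a_p=\frac{qu_{k+1}}m,\qquad b_p=\frac{qu_k}n,\qquad a_q=\frac{pu_{k-1}}n,\qquad b_q=\frac{pu_k}m .
\end{equation}
All four exceed $1$ by \eqref{pq}.

These are the numbers defined in Section III. For $k=1$ the first two formulas agree with \eqref{base}. The first rule in \eqref{rec} turns the first two formulas for $k-1$ into the last two for $k$. Finally, \eqref{mn} gives $a_p=b_q-1$ and $b_p=a_q+1$.

Given $s,t$, let $M_j$ be the matrix required in \eqref{target}, for $j=p,q$. It has unit trace and is scalar on each of the two blocks. Since $\Tr(M_jX_j)=s_jb_j+t_ja_j$,
\[
\theta_j:=\Tr(M_j\Pi_j)=\pi_j+\epsilon(s_jb_j+t_ja_j)>0,\qquad \theta_p+\theta_q=1 .
\]
So $Z=\sqrt{\theta_q}\,A\oplus\sqrt{\theta_p}\,B$ has partial traces $M_p$, $M_q$ and $I/\Lambda$. It lies in the dense orbit, since elements of $G$ rescale the two blocks independently.

\emph{Case 2: $|J|\ge3$.} Here $r\ge2$. Primes refer to level $r-1$, where the lemma holds. Put $i=i_r$, $h=i_{r-1}$ and $\kappa=N_i/N_i'>1$. There is an index $j\in J\setminus\{i,h\}$, and it has $a_j',b_j'>1$. Together with \eqref{rec} at level $r-1$, this gives
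\begin{equation}\label{gap}
\sum_{j\ne i}b_j'>b_h'\ge1+a_i',\qquad
\sum_{j\ne i}a_j'>a_h'+1\ge b_i' .
\end{equation}

\emph{(a) The matrices $X_j$.} For $j\ne i$ put $X_j=-\kappa X_j'$. Its extreme eigenvalues are $-a_j$ and $b_j$, and $\Omega_j^\pm=(\Omega_j')^\mp$. Let $S$ and $S'$ be the Kronecker sums on $W$ of the $X_j$ and the $X_j'$ over $j\neq i$, so that $S=-\kappa S'$. The normalized projectors onto the top and bottom eigenspaces of $S$ are $\Omega^\pm=\bigotimes_{j\ne i}\Omega_j^\pm$.

Let $Z'$ be any tensor supplied by the lemma at level $r-1$ with $s_i'=t_i'=0$. By \eqref{target},
\[
Z'=(N_i')^{-1/2}\sum_\mu v_\mu\otimes e_\mu,\qquad S'v_\mu=\big(1-(X_i')_{\mu\mu}\big)v_\mu,
\]
with orthonormal $v_\mu\in W$. Thus $E=E(Z')^\perp$ is $S$-invariant of dimension $N_i$, and the spectrum of $S|_E$ does not depend on the choice of $Z'$. Since $\Tr S=0$ and $S'$ has trace $N_i'$ on $E(Z')$, we have $\Tr(S|_E)=\kappa N_i'=N_i$.

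The eigenvalues of $S'$ on $E(Z')$ lie in $[1-b_i',1+a_i']$. By \eqref{gap}, this interval contains neither of the extreme eigenvalues $-\sum_{j\ne i}a_j'$ and $\sum_{j\ne i}b_j'$ of $S'$. So $E$ contains the ranges of both $\Omega^+$ and $\Omega^-$.

Let $X_i$ be a diagonal matrix with the spectrum of $I-S|_E$. It is traceless, and its extreme eigenvalues are $1-\sum_{j\ne i}b_j=-a_i$ and $1+\sum_{j\ne i}a_j=b_i$. We have $a_j,b_j>1$ on $J\setminus\{i\}$. This set has at least two elements, so $a_i,b_i>1$ as well.

\emph{(b) A rank bound.} Let $\omega$ and $\omega'$ be the ranks of $\Omega^+$ and $(\Omega_h')^-$, so that $\omega\ge\omega'$. Apply the lemma at level $r-1$ with $t_h'=1/a_h'$ and all other parameters zero. That level is not terminal, so $N_h$ is less than the product of the other dimensions there, including $N_0$. The resulting tensor has a dense orbit, so its $h$th partial trace is positive definite. Its smallest eigenvalue is $(1+t_h')/N_h-t_h'/\omega'$, and hence $(a_h'+1)\omega'>N_h\ge N_i'$. By \eqref{rec} and \eqref{gap},
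\begin{equation}\label{rank}
(a_i+1)\,\omega=\kappa\,\omega\sum_{j\ne i}a_j'>\kappa\,\omega'(a_h'+1)>N_i .
\end{equation}

\emph{(c) The tensor $Z$.} Let $s,t$ satisfy \eqref{budget}, and put $\lambda=1-s_i+t_i$. From $s_ib_i+t_ia_i\le1$ and $b_i>1$ we get $\lambda>0$ and $\lambda\ge t_i(a_i+1)$. Set
\[
s_j'=\frac{\kappa(t_j+s_i)}{\lambda},\qquad t_j'=\frac{\kappa(s_j+t_i)}{\lambda}\qquad(j\in J\setminus\{i\}),
\]
with all other primed parameters zero. They satisfy \eqref{budget} at level $r-1$, because
\begin{align*}
\lambda\sum_j(s_j'b_j'+t_j'a_j')&=\sum_{j\in J\setminus\{i\}}\big[(t_j+s_i)a_j+(s_j+t_i)b_j\big]\\
&=1-s_ib_i-t_ia_i+s_i(b_i-1)+t_i(a_i+1)=\lambda .
\end{align*}
Take the corresponding $Z'$, let $\Pi_E$ be the projector onto $E=E(Z')^\perp$, and define
\[
\sigma=\frac{\lambda}{N_i}\Pi_E+s_i\Omega^--t_i\Omega^+ .
\]
By (a), $\sigma$ is supported on $E$, and it has unit trace. It is positive definite on $E$, since $\lambda>0$, $\lambda\ge t_i(a_i+1)$ and \eqref{rank} give $\lambda/N_i>t_i/\omega$.

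We have $\Pi_E=I-\sum_\mu v_\mu v_\mu^H$ and $\dim W=N_i+N_i'$. So for $j\ne i$,
\[
\frac{\T_j(\Pi_E)}{N_i}=\frac I{N_j}-\frac1\kappa\big(s_j'\Delta_j^--t_j'\Delta_j^+\big).
\]
It follows that
\[
\T_j(\sigma)=\frac I{N_j}-(t_j+s_i)\Delta_j^-+(s_j+t_i)\Delta_j^++s_i\Delta_j^--t_i\Delta_j^+
=\frac I{N_j}+s_j\Delta_j^+-t_j\Delta_j^- .
\]

Choose an orthonormal basis $w_\mu$ of $E$ with $Sw_\mu=(1-(X_i)_{\mu\mu})w_\mu$. Then $\sigma w_\mu=\sigma_\mu w_\mu$ with $\sigma_\mu>0$. Put $Z=\sum_\mu\sqrt{\sigma_\mu}\,w_\mu\otimes e_\mu$. This tensor satisfies $X^\oplus Z=Z$ and $\T_j(ZZ^H)=\T_j(\sigma)$ for $j\ne i$. The top eigenspace of $X_i$ corresponds to the bottom eigenspace of $S$, and vice versa, so
\[
\T_i(ZZ^H)=\mathrm{diag}(\sigma_\mu)=\frac{\lambda I}{N_i}+s_i\Omega_i^+-t_i\Omega_i^- .
\]
This is \eqref{target}. Finally, $E(Z)=E(Z')^\perp$, so $Z$ has a dense orbit by Lemma~\ref{castle}. \hfill$\square$

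For $r=0$ we need only $s=0$ and $t_i=1/a_i$, where $i=i_0$. Take $X_i=\mathrm{diag}(I_D,-a_iI_{N_i-D})$ and $X_j=0$ for $j\ne i$. Let $Z=D^{-1/2}\sum_{\mu\le D}w_\mu\otimes e_\mu$ for an orthonormal basis $w_\mu$ of $W$. Then $X_i$ is traceless, $Z$ has a dense orbit, and \eqref{target} holds.

\subsection{Deficient Formats}
\emph{Sufficiency.} Suppose that $\eta=\sum_ja_j\gamma_j>1$. Take $s=0$ and $t_j=\gamma_j/\eta$ for $j\in J$, and let $Z$ satisfy \eqref{target}. Then
\[
N_j\T_j(ZZ^H)\preceq(1+t_j)I\prec(1+\gamma_j)I\ \text{ if }\rho_j>0,\qquad
N_j\T_j(ZZ^H)=I\ \text{ if }\rho_j=0 .
\]
The $L$ samples of $Z$ have equal norms, because $\T_0(ZZ^H)=I/L$.

Let $Y$ be any point of the dense orbit, which does not depend on $\rho$. Write $Z=gY$ with $g\in G$, and put $P=g^Hg$. By the polar decomposition, $M_j(P)$ is unitarily similar to $\T_j(ZZ^H)$. So \eqref{primal} holds, and the RSKE exists.

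\emph{Necessity.} The subspace $\mathcal V(X,(1,\dots,1))$ contains a tensor $Z$ with a dense orbit. By Lemma~\ref{closed}, $U\mathcal V(X,(1,\dots,1))$ is the whole space.

Suppose that the RSKE exists for some data set, and take $P$ satisfying \eqref{primal}. Applied to the whitened samples $(z_l)$, the preceding statement gives unitary conjugates $\widetilde X_j$ of the $X_j$ with $z_l^H\widetilde X^\oplus z_l\ge1$ for all $l$. The matrix $\widetilde X_j+a_jI$ is positive semidefinite with trace $a_jN_j$. Averaging over $l$ and using \eqref{primal},
\[
1\le\sum_j\Big[\Tr\big(M_j(P)(\widetilde X_j+a_jI)\big)-a_j\Big]\le\sum_j\big[(1+\gamma_j)a_j-a_j\big]=\sum_ja_j\gamma_j .
\]
In particular $a_j\gamma_j>0$ for some $j$. For this $j$ the bound in \eqref{primal} is strict and $\widetilde X_j+a_jI\ne0$, so the second inequality is strict. This proves \eqref{region}. \hfill$\square$

\begin{thebibliography}{99}
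\bibitem{Tyler} D.~E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol.~15, pp. 234--251, 1987.
\bibitem{Xie} L.~Xie, Z.~He, J.~Tong, T.~Liu, J.~Li, and J.~Xi, ``Regularized covariance estimation for polarization radar detection in compound Gaussian sea clutter,'' arXiv:2103.09628, 2021.
\bibitem{Pascal} F.~Pascal, Y.~Chitour, and Y.~Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Trans. Signal Process.}, vol.~62, pp. 5640--5651, 2014.
\bibitem{Sun} Y.~Sun, P.~Babu, and D.~P. Palomar, ``Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~62, pp. 5143--5156, 2014.
\bibitem{Ollila} E.~Ollila and D.~E. Tyler, ``Regularized M-estimators of scatter matrix,'' \emph{IEEE Trans. Signal Process.}, vol.~62, pp. 6059--6070, 2014.
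\bibitem{Yi} M.~Yi and D.~Tyler, ``Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm,'' arXiv:2603.27487, 2026.
\bibitem{Wiesel} A.~Wiesel, ``Geodesic convexity and covariance estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp. 6182--6189, 2012.
\bibitem{ST} I.~Soloveychik and D.~Trushin, ``Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness,'' \emph{J. Multivariate Anal.}, vol.~149, pp. 92--113, 2016.
\bibitem{DKH} M.~Drton, S.~Kuriki, and P.~Hoff, ``Existence and uniqueness of the Kronecker covariance MLE,'' \emph{Ann. Statist.}, vol.~49, pp. 2721--2754, 2021.
\bibitem{AKRS} C.~Am\'endola, K.~Kohn, P.~Reichenbach, and A.~Seigal, ``Invariant theory and scaling algorithms for maximum likelihood estimation,'' arXiv:2003.13662, 2020.
\bibitem{DM} H.~Derksen and V.~Makam, ``Maximum likelihood estimation for matrix normal models via quiver representations,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, pp. 338--365, 2021.
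\bibitem{DMW} H.~Derksen, V.~Makam, and M.~Walter, ``Maximum likelihood estimation for tensor normal models via castling transforms,'' \emph{Forum Math. Sigma}, vol.~10, e50, 2022; arXiv:2011.03849.
\bibitem{BRV} J.~Bryan, Z.~Reichstein, and M.~Van Raamsdonk, ``Existence of locally maximally entangled quantum states via geometric invariant theory,'' arXiv:1708.01645, 2017.
\bibitem{SK} M.~Sato and T.~Kimura, ``A classification of irreducible prehomogeneous vector spaces and their relative invariants,'' \emph{Nagoya Math. J.}, vol.~65, pp. 1--155, 1977.
\bibitem{KN} G.~Kempf and L.~Ness, ``The length of vectors in representation spaces,'' in \emph{Algebraic Geometry}, Lecture Notes in Math., vol.~732. Springer, 1979, pp. 233--243.
\bibitem{Derksen} H.~Derksen, ``The G-stable rank for tensors,'' arXiv:2002.08435, 2020.
\bibitem{DSW} M.~L. Do\u{g}an, K.~Sakabe, and M.~Walter, ``Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters,'' arXiv:2609.06633, 2026.
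\bibitem{Kac} V.~G. Kac, ``Infinite root systems, representations of graphs and invariant theory,'' \emph{Invent. Math.}, vol.~56, pp. 57--92, 1980.
\end{thebibliography}

\end{document}
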